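\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\renewcommand{\thesection}{\Roman{section}}
\renewcommand{\thesubsection}{\Alph{subsection}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\br}{\mathbf r}
\newcommand{\bx}{\mathbf x}
\newcommand{\be}{\mathbf e}
\newcommand{\bn}{\mathbf n}
\newcommand{\bk}{\mathbf k}
\newcommand{\bw}{\mathbf w}
\newcommand{\bt}{\mathbf t}
\newcommand{\bl}{\mathbf l}
\newcommand{\bff}{\mathbf f}
\newcommand{\bF}{\mathbf F}
\newcommand{\bOm}{\boldsymbol\Omega}
\newcommand{\cO}{\mathcal O}

\title{\bf Beacon-referenced Pursuit in Three Dimensions\\ under an Unknown Constant Drift}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

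\begin{abstract}
Vehicles that keep station on a beacon must contend with wind, currents, or motion of the beacon itself. We show that in three dimensions the memoryless, bearing-only beacon law of Galloway and Dey already copes with an unknown constant drift. For every nonzero drift slower than the agent, the law has two exponentially stable circular orbits, which are centered exactly on the beacon and perpendicular to the drift. Our main result is global: if the bearing offset is negative and small enough, depending only on a bound for the drift speed, then almost every trajectory converges to one of these orbits, and the sign of an angular momentum decides which. For two agents in beacon-referenced mutual pursuit, we give a necessary and sufficient condition for exponential stability of antipodal circling under drift. For any number of agents with such an offset and a common sense of rotation, a sufficiently weak bearing-only coupling produces a regular polygon centered on the beacon, from any given compact set of initial states that avoids a null set. In the plane, no controls can hold two constant-speed agents in a rigid formation with such a drifting beacon.
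\end{abstract}

\section{Introduction}

In constant bearing (CB) pursuit, an agent steers so as to hold a fixed angle between its heading and its line of sight to a target. This simple rule generates a range of collective motions, including circling in three dimensions \cite{GJK}. To tie such motions to a location, Galloway and Dey added a term that refers to a beacon, first in the plane \cite{GD15,GD18} and then in space \cite{GD17,GD19}, with station keeping as the intended use. In three dimensions they established the existence of circling equilibria and studied attractivity by simulation. These analyses take the beacon to be at rest in a still medium. However, an aircraft or underwater vehicle usually has to hold station against a wind or current that it does not know.

The literature on circling a moving target deals with this difficulty in several ways. Some bearing-only schemes accept an error that grows with the target's speed \cite{Deghat,Boccia}. Others remove the error by estimating the target's velocity, for agents whose own velocity can be commanded freely \cite{Sui}. For vehicles of constant speed in the plane, wind disturbs the angular spacing on a circle \cite{Rysdyk}, so one varies the airspeed \cite{Frew} or spaces the vehicles in time rather than in angle \cite{Paley}. The closest results in three dimensions are those of Hernandez and Paley \cite{Hernandez}, who stabilize helical formations in a known flow, and of Li et al.\ \cite{Li}, who fly helices in order to estimate a target's motion from bearings with a Kalman filter.

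In the present work we show that, in three dimensions, neither an estimator nor speed control is needed. An agent of constant speed can circle a drifting beacon uniformly if the axis of the circle is parallel to the drift, and the beacon law of \cite{GD17} finds this axis by itself. Let $\nu\in(0,1)$ be the ratio of drift speed to agent speed, $\mu$ the gain, and $a_0<0$ the bearing offset. The circle then has radius $(1-\nu^2)/(\mu|a_0|)$ and is exponentially stable for all of these parameter values. Our main result, Theorem~\ref{thm:global}, states that for $\nu\le\bar\nu<1$ and $|a_0|\le\varepsilon_0(\bar\nu)$ it attracts every trajectory that does not lie in a plane through the drift axis. The threshold $\varepsilon_0$ does not depend on the initial state. Theorem~\ref{thm:group} builds on this to obtain evenly spaced formations of weakly coupled agents. We know of no earlier proof that a memoryless bearing-only law brings constant-speed agents to a circle centered exactly on a target of unknown nonzero velocity.

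Section~\ref{sec:model} presents the model and the obstruction in the plane, and Section~\ref{sec:shape} derives the shape dynamics. Section~\ref{sec:local} treats existence and local stability, both for one agent and for mutual pursuit. Global convergence is proved in Section~\ref{sec:global}, formations are treated in Section~\ref{sec:group}, and Section~\ref{sec:end} lists what remains open.

\section{Modeling Pursuit of a Drifting Beacon}\label{sec:model}

\subsection{Self-steering Particles and a Moving Beacon}

As in \cite{JK,GD17}, agent $i$ has unit speed, position $\br_i$ and natural Frenet frame $[\bx_i,\mathbf y_i,\mathbf z_i]$, and it is steered by the curvatures $u_i,v_i$:
\[
\dot\br_i=\bx_i,\qquad \dot\bx_i=u_i\mathbf y_i+v_i\mathbf z_i,\qquad
\dot{\mathbf y}_i=-u_i\bx_i,\qquad \dot{\mathbf z}_i=-v_i\bx_i .
\]
We make two assumptions throughout.
\begin{itemize}
\item[(A1)] The beacon $\br_b$ has a constant velocity $\bw=\nu\bk$, with $|\bk|=1$ and $0<\nu<1$. The agents know neither $\nu$ nor $\bk$.
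\item[(A2)] The agents share a gain $\mu>0$ and offsets $a_0,a\in[-1,1]$.
\end{itemize}
In coordinates moving with the medium, (A1) also describes a fixed beacon in a uniform current $-\bw$. We write
\[
\br_{ib}=\br_i-\br_b,\quad \br_{ij}=\br_i-\br_j,\quad
\be_{ib}=\frac{\br_{ib}}{|\br_{ib}|},\quad \be_{ij}=\frac{\br_{ij}}{|\br_{ij}|},\quad
\gamma=\sqrt{1-\nu^2},
\]
so that $\dot\br_{ib}=\bx_i-\bw$. The bound $\nu<1$ is needed for circling, since otherwise $\br_{ib}\cdot\bk$ never increases, and decreases whenever $\bx_i\neq\bk$.

The \emph{drift axis} is the line through the beacon in the direction $\bk$. The angular momentum about it is
\[
J_i=(\br_{ib}\times\bx_i)\cdot\bk .
\]
For $R>0$ we define two circles in the space of states $(\br_{ib},\bx_i)$:
\[
\cO_\pm(R)=\{(R\bn,\ \bw\pm\gamma\,\bk\times\bn):\ |\bn|=1,\ \bn\cdot\bk=0\}.
\]
An agent that stays on $\cO_\pm(R)$ circles the beacon at angular rate $\pm\gamma/R$, in the plane through the beacon perpendicular to $\bk$. Relative to the medium its path is a helix.

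\subsection{Beacon-referenced Steering Laws}

For unit vectors $\bx$ and $\be$, let
\[
\bF(\bx,\be,a)=-\mu\,(\bx\cdot\be-a)\,\bigl(\be-(\bx\cdot\be)\bx\bigr).
\]
We specify each law through $\dot\bx_i$, whose components along $\mathbf y_i$ and $\mathbf z_i$ are the controls. The \emph{beacon law} of \cite{GD17} is
\begin{equation}\label{eq:B}
\dot\bx_i=\bF(\bx_i,\be_{ib},a_0).
\end{equation}
It uses only the current direction of the beacon in the agent's own frame. The \emph{mutual pursuit law} of \cite{GD17} combines it with CB pursuit of a second agent. For $\{i,j\}=\{1,2\}$ and $\lambda\in(0,1)$,
\begin{equation}\label{eq:M}
\dot\bx_i=\lambda\bF(\bx_i,\be_{ib},a_0)+(1-\lambda)\bigl[\bF(\bx_i,\be_{ij},a)+\bOm\times\bx_i\bigr],
\qquad \bOm=\be_{12}\times\dot\be_{12}.
\end{equation}
For $n$ agents we introduce a variant of \eqref{eq:B} in which each agent adjusts its offset according to the bearings of the others:
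\begin{equation}\label{eq:G}
\dot\bx_i=\bF\bigl(\bx_i,\be_{ib},a_0(1+\kappa\psi_i)\bigr),\qquad
\psi_i=\sum_{j\ne i}\bx_i\cdot\be_{ij},\qquad \kappa>0 .
\end{equation}
This law needs no ranges, labels, memory, communication or common frame.

All three closed loops are invariant under rotations about the drift axis. By the \emph{shape dynamics} we mean the dynamics of the variables $(\br_{ib},\bx_i)$ modulo these rotations, and stability of a \emph{circling equilibrium} always refers to the shape dynamics. Reflection in a plane through the axis is also a symmetry. It reverses every $J_i$ and exchanges $\cO_+$ with $\cO_-$, so the proofs need only treat the positive sign.

\subsection{The Obstruction in the Plane}

The following elementary observation shows why the third dimension matters.

\begin{proposition}\label{prop:plane}
Suppose that the agents and the beacon move in one fixed plane, and that (A1) holds.

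(a) No controls keep $|\br_{1b}|$, $|\br_{2b}|$ and $|\br_{12}|$ constant and positive for all $t\ge0$.

(b) No continuous memoryless feedback of the range and bearing of the beacon admits a solution with $|\br_{1b}|$ constant and positive for all $t\geq0$.
\end{proposition}

\begin{proof}
Let $\rho=|\br_{ib}|$ be constant, and write $\dot\br_{ib}=S\bt$ with $S>0$ and $|\bt|=1$. The condition $|\bw+S\bt|=1$ gives
\[
S=\sqrt{\gamma^2+(\bw\cdot\bt)^2}-\bw\cdot\bt\in[1-\nu,1+\nu].
\]
Thus the agent goes round the beacon forever, and $S=1+\nu$ exactly when $\bt=-\bk$.

In (a), the two agents have the same angular velocity about the beacon, so $S_1/|\br_{1b}|=S_2/|\br_{2b}|$. Comparing maxima shows that the radii agree, and that $\bt_1=\bt_2=-\bk$ at a common instant. The agents coincide at that instant, a contradiction.

In (b), we have $\bx_1=\bt$ at both points where $\bt=\pm\bk$. The beacon is then abeam, on the same side and at the same range. However, the required curvatures $(1\mp\nu)^2/\rho$ are different.
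\end{proof}

\section{Closed Loop Shape Dynamics}\label{sec:shape}

Consider one agent under \eqref{eq:B} with $a_0=-\varepsilon<0$. We take $1/(\mu\varepsilon)$ as the unit of length and time, and abbreviate
\[
\br=\br_{1b},\quad \bx=\bx_1,\quad \rho=|\br|,\quad \bn=\br/\rho,\quad s=\bx\cdot\bn,\quad c=\sqrt{1-s^2}.
\]
The closed loop becomes
\begin{equation}\label{eq:one}
\dot\br=\bx-\nu\bk,\qquad \dot\bx=-g\,(\bn-s\bx),\qquad g=1+s/\varepsilon .
\end{equation}
Since $(\bk\times\bx)\cdot\bk=0$, the drift does not appear in the equation for $J=J_1$:
\begin{equation}\label{eq:J}
\dot J=gs\,J .
\end{equation}
The factor $gs$ is bounded and $\rho\ge|J|$. Hence the sign of $J$ is preserved, and a solution with $J(0)\ne0$ exists for all $t\geq0$ without meeting the beacon. The solutions with $J=0$ are those that lie in a plane through the drift axis.

\subsection{Scalar Shape Variables}

Let $J>0$. Then $c>0$, and we can complete $\bn$ to an orthonormal frame by $\bt=(\bx-s\bn)/c$ and $\bl=\bn\times\bt$. Let $(k_1,k_2,k_3)$ be the components of $\bk$ in the frame $[\bn,\bt,\bl]$. As $J=\rho ck_3$, we have $k_3>0$, and $(\rho,s,k_1,k_2)$ determine the state up to rotation about the axis.

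A prime will denote the derivative with respect to the time $\tau$ defined by $d\tau=dt/\rho$. From \eqref{eq:one} we get $\bn'=(c-\nu k_2)\bt-\nu k_3\bl$. Differentiating $\bx=s\bn+c\bt$ and using $\bx'\cdot\bl=0$ gives $\bt'\cdot\bl=\nu k_3s/c$. The shape dynamics are therefore
\begin{equation}\label{eq:shape}
\begin{aligned}
(\log\rho)'&=s-\nu k_1, & k_1'&=ck_2-\nu(1-k_1^2),\\
s'&=c(c-\nu k_2)-\rho gc^2,\qquad & k_2'&=-(c-\nu k_2)k_1+\nu k_3^2\,s/c,\\
&& (\log k_3)'&=\nu\,(k_1-k_2\,s/c).
\end{aligned}
\end{equation}
The circle $\cO_+(\gamma^2)$ is the equilibrium $\rho=\gamma^2$, $s=0$, $(k_1,k_2,k_3)=(0,\nu,\gamma)$.

\subsection{Variables Adapted to the Drift}

We now apply to the unit vector $(k_1,k_2,k_3)$ the map familiar from the aberration of light. Put
\[
m=1-\nu k_2,\qquad \xi=\frac{\nu\gamma k_1}{m},\qquad \eta=\frac{\nu(k_2-\nu)}{m},\qquad Z=\frac{\gamma k_3}{m},\qquad e=\sqrt{\xi^2+\eta^2}.
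\]
The identity $\gamma^2(1-k_2^2)+(k_2-\nu)^2=m^2$ gives $e^2=\nu^2(1-Z^2)$, so $0<Z\le1$ and $e<\nu$. Put also
\begin{equation}\label{eq:defs}
\begin{gathered}
p=1+\eta=\frac{\gamma^2}{m},\qquad q=\sqrt{1-e^2}=\sqrt{\gamma^2+\nu^2Z^2},\\
Q=\frac{\gamma^2p}{q\rho},\qquad \omega=\frac m\rho=\frac{Qq}{p^2},\qquad \delta=g-\omega .
\end{gathered}
\end{equation}
In these variables
\begin{equation}\label{eq:s}
s=\varepsilon(\omega-1+\delta),
\end{equation}
and $\cO_+(\gamma^2)$ is the point $Q=1$, $\xi=\eta=\delta=0$.

Fix $\bar\nu\in[\nu,1)$ and let $d=1-\bar\nu$. Then $m,p\in[d,2]$ and $d\le\gamma^2\le q^2\le1$. Here and in Section~\ref{sec:global}, the constants in $O(\cdot)$ and those denoted by $C$ depend only on $\bar\nu$.

\begin{lemma}\label{lem:var}
Whenever $J>0$ and $|s|\le1/2$,
\begin{align}
(\log Z)'&=-s\,(1-q^2/p)+O(s^2), & (\log Q)'&=-s\,\gamma^2/q^2+O(s^2),\label{eq:slow}\\
\xi'&=\gamma\eta+O(|s|), & \eta'&=-\gamma\xi+O(|s|),\label{eq:rot}
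\end{align}
and
\begin{equation}\label{eq:fast}
\delta'=-\rho c^2\delta/\varepsilon+O\bigl(s^2/\varepsilon+\omega e+\omega|s|\bigr).
\end{equation}
\end{lemma}

\begin{proof}
We have $1-c=O(s^2)$ and $k_3^2/m=Z^2/p$. The equation for $k_2$ thus gives
\begin{equation}\label{eq:m}
(\log m)'=\nu k_1-s\,\nu^2Z^2/p+O(s^2).
\end{equation}
Subtracting this from $(\log k_3)'$ and using $\nu k_2=1-\gamma^2/p$ gives the first equation of \eqref{eq:slow}. Next,
\[
(\log\rho m)'=s\Bigl(1-\frac{\nu^2Z^2}{p}\Bigr)+O(s^2),\qquad
(\log q)'=\frac{\nu^2Z^2}{q^2}(\log Z)'=s\Bigl(\frac{\nu^2Z^2}{p}-\frac{\nu^2Z^2}{q^2}\Bigr)+O(s^2).
\]
These add up to $s\gamma^2/q^2+O(s^2)$. Since $Q=\gamma^4/(q\rho m)$, the second equation follows.

For \eqref{eq:rot}, we use \eqref{eq:m} and $\nu pk_1=\gamma\xi$ to compute
\[
\xi'=\frac{\nu\gamma}{m}\bigl(k_1'-k_1(\log m)'\bigr)=\frac{\nu\gamma}{m}(k_2-\nu)+O(|s|),\qquad
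\eta'=-p(\log m)'=-\gamma\xi+O(|s|).
\]
Finally, substituting $\rho g=\rho\delta+m$ in \eqref{eq:shape} gives $\varepsilon g'=s'=-\rho c^2\delta-\nu k_2c(1-c)$. Also $(\log\omega)'=2\nu k_1+O(|s|)=O(e+|s|)$. Together these give \eqref{eq:fast}.
\end{proof}

\begin{remark}
If the beacon were held exactly abeam, so that $s\equiv0$, then $Q$ and $e$ would be constant and $(\xi,\eta)$ would rotate uniformly. The range, being proportional to $1+\eta$, would oscillate as on a Kepler ellipse of eccentricity $e$. In the plane this is the ellipse of Chaplygin's classical problem of flight in a wind, and $e=\nu$ is forced. In space $e$ is free, and we will show that the feedback drives it to zero.
\end{remark}

\section{Existence and Stability of Circling Equilibria}\label{sec:local}

The results of this section need no smallness assumption.

\begin{proposition}\label{prop:local}
Assume (A1) and (A2).

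(a) If $a_0<0$, the beacon law \eqref{eq:B} has the exponentially stable circling equilibria $\cO_\pm(R)$, where $R=\gamma^2/(\mu|a_0|)$.

(b) If $(1-\lambda)a+\lambda a_0<0$, the mutual pursuit law \eqref{eq:M} has circling equilibria in which the agents occupy antipodal points of $\cO_+(R)$, or of $\cO_-(R)$, where
\[
R=\frac{\lambda\gamma^2}{-\mu\bigl((1-\lambda)a+\lambda a_0\bigr)} .
\]
They are exponentially stable if and only if
\begin{equation}\label{eq:crit}
\frac{2\lambda\nu^2}{1+\lambda\nu^2}<\frac{\lambda a_0}{(1-\lambda)a+\lambda a_0}<\lambda+\frac{1-\lambda}{\lambda\nu^2}.
\end{equation}
In particular, for $a=0$ and $a_0<0$ they are exponentially stable for all $\mu>0$ and all $\lambda,\nu\in(0,1)$.
\end{proposition}

\begin{proof}
We treat (a) as the case $\lambda=1$. In this proof $R$ is the unit of length and time, and $\mu$ is the gain in these units. Put $\alpha=-(1-\lambda)\mu a$ and $\beta=-\lambda\mu a_0$. The formula for $R$ then reads $\alpha+\beta=\lambda\gamma^2$.

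Let $[\bff_1,\bff_2,\bk]$ be a right-handed orthonormal frame rotating about $\bk$ at rate $\gamma$. The proposed motion has $\br_{1b}=-\br_{2b}=\bff_1$ and $\bx_1=\gamma\bff_2+\nu\bk$, and it requires $\dot\bx_1=-\gamma^2\bff_1$. The law supplies $-(\alpha+\beta+(1-\lambda)\gamma^2)\bff_1$, which is the same vector. By symmetry the same holds for agent 2, and this proves existence.

Now let $\br_{1b}=(1+X)\bff_1+Y\bff_2+h\bk$, and keep only first-order terms. Unit speed requires
\begin{equation}\label{eq:unit}
\gamma\dot Y=-\gamma^2X-\nu\dot h .
\end{equation}
With $P=\dot X-\gamma Y$, the variation of $\bx_1$ is $P\bff_1-(\nu/\gamma)\dot h\bff_2+\dot h\bk$. The variation of $\dot\bx_1$ therefore has components $\dot P+\nu\dot h$ along $\bff_1$ and $\ddot h$ along $\bk$. Its remaining component is fixed by the speed constraint. Moreover,
\[
\be_{1b}=\bff_1+Y\bff_2+h\bk,\qquad s:=\bx_1\cdot\be_{1b}=\dot X+\nu h .
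\]
So the beacon term contributes $-\lambda\mu s$ along $\bff_1$ and $-\beta(h-\nu s)$ along $\bk$.

Exchanging the agents and rotating by $\pi$ about the axis is a symmetry that fixes the nominal motion. The linearization splits accordingly into an even and an odd part, each parametrized by the perturbation of agent 1. Write $\bar x=\bx_1\cdot\be_{12}$.

\emph{Even perturbations.} Here $\be_{12}=\bff_1+Y\bff_2$, $\bar x=\dot X$ and $\bOm=(\gamma+\dot Y)\bk$. The variation of $\bOm\times\bx_1$ has components $\nu\dot h-\gamma\dot Y$ along $\bff_1$ and $0$ along $\bk$. That of $(1-\lambda)\bF(\bx_1,\be_{12},a)$ has components $-(1-\lambda)\mu\bar x$ and $\alpha\nu\bar x$. Using \eqref{eq:unit}, we obtain
\[
\ddot X+\mu\dot X+\lambda\gamma^2X=-\lambda\nu(2\dot h+\mu h),\qquad
\ddot h+\beta\gamma^2h=\lambda\gamma^2\nu\dot X .
\]
The variable $Y$ describes rotation about the axis and drops out of the shape dynamics. With $L=\lambda^2\nu^2$, the characteristic polynomial is
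\begin{equation}\label{eq:quartic}
z^4+\mu z^3+\gamma^2(\lambda+\beta+2L)z^2+\mu\gamma^2(\beta+L)z+\lambda\beta\gamma^4 .
\end{equation}
A quartic $z^4+c_1z^3+c_2z^2+c_3z+c_4$ is Hurwitz if and only if all $c_j>0$ and $c_1c_2c_3-c_3^2-c_1^2c_4>0$. Here the last expression equals $\mu^2\gamma^4L(\lambda+\beta+L)$. Hence \eqref{eq:quartic} is Hurwitz exactly when $\beta>0$. For $\lambda=1$ these equations are the entire linearization of \eqref{eq:B}, with $\beta=\gamma^2$. This proves (a).

\emph{Odd perturbations.} Here $\be_{12}=\bff_1+h\bk$, $\bar x=P+\nu h$ and $\bOm=\gamma\bk-\gamma h\bff_1-\dot h\bff_2$. The variation of $\bOm\times\bx_1$ has components $0$ along $\bff_1$ and $-\gamma^2h$ along $\bk$. That of $(1-\lambda)\bF(\bx_1,\be_{12},a)$ has components $-(1-\lambda)\mu\bar x$ and $-\alpha(h-\nu\bar x)$. Put $y=\gamma Y=s-\bar x$, and let $\theta=\beta/(\lambda\gamma^2)$, which is the middle term of \eqref{eq:crit}. The two components of the law and the derivative of \eqref{eq:unit} give
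\[
\dot{\bar x}=-\mu\bar x-\lambda\mu y,\qquad
\ddot h+\gamma^2h=\lambda\gamma^2\nu(\bar x+\theta y),\qquad
\ddot y+\gamma^2(y+\bar x)=\nu(\gamma^2h-\ddot h).
\]
With $\sigma=\lambda\nu^2$ and $u=-z^2/\gamma^2$, the characteristic polynomial of this fifth-order system is $\gamma^4\bigl(zA(u)+\mu B(u)\bigr)$, where
\[
A(u)=(1-u)^2-\sigma\theta(1+u),\qquad B(u)=A(u)+\lambda(1+\sigma)(u-u_0),\qquad u_0=\frac{1-\sigma}{1+\sigma}.
\]
By the Hermite--Biehler theorem \cite{Gantmacher}, it is Hurwitz if and only if the roots $A_1,A_2$ of $A$ and $B_1,B_2$ of $B$ are real and satisfy $0<B_1<A_1<B_2<A_2$. Equivalently, $0<A_1<A_2$, $B(0)>0$ and $B(A_1)<0<B(A_2)$. The last condition says that $A_1<u_0<A_2$. Since $u_0>0$ and $A(0)>B(0)$, the conditions reduce to $A(u_0)<0<B(0)$. Finally,
\[
A(u_0)=\frac{2\sigma}{1+\sigma}\Bigl(\frac{2\sigma}{1+\sigma}-\theta\Bigr),\qquad B(0)=1-\lambda-\sigma(\theta-\lambda).
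\]
Thus the odd part is Hurwitz exactly under \eqref{eq:crit}. That condition implies $\beta>0$, so (b) follows.
\end{proof}

\begin{remark}
At $\nu=0$ the equilibrium in (b) is the antipodal equilibrium of \cite{GD17}, for which slow convergence was observed in simulation. For $\beta>0$, the quartic \eqref{eq:quartic} then has the undamped roots $\pm i\sqrt\beta$. Any drift satisfying (A1) damps this mode.
\end{remark}

\section{Global Convergence to Circling Equilibria}\label{sec:global}

We now determine the regions of attraction of the two circles in Proposition~\ref{prop:local}(a).

\begin{theorem}\label{thm:global}
For every $\bar\nu\in(0,1)$ there is an $\varepsilon_0\in(0,1)$ with the following property. Let $\mu>0$ and $-\varepsilon_0\le a_0<0$, let the beacon have any constant velocity with $0<\nu\le\bar\nu$, and put
\[
R=\frac{1-\nu^2}{\mu|a_0|}.
\]
Under the beacon law \eqref{eq:B}, the region of attraction of $\cO_+(R)$ is exactly $\{J>0\}$, and that of $\cO_-(R)$ is exactly $\{J<0\}$. Every solution with $J(0)\neq0$ avoids the beacon and converges exponentially to the corresponding circle.
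\end{theorem}

The condition on $a_0$ does not limit the size of the orbit. If the radius without drift, $R_0=1/(\mu|a_0|)$, is prescribed, it is simply the gain condition $\mu R_0\ge1/\varepsilon_0$.

We return to the units and notation of Section~\ref{sec:shape}. The first lemma, which holds for every $\varepsilon$, brings an arbitrary solution into a region where Lemma~\ref{lem:var} is useful. The second keeps it there.

\begin{lemma}\label{lem:entry}
For every solution of \eqref{eq:one} with $J(0)>0$, there is a time at which $\rho\ge d/2$ and $|g|\le3/d$.
\end{lemma}

\begin{proof}
By \eqref{eq:J},
\[
\frac{d}{dt}\log J=\varepsilon g(g-1)\ge\frac\varepsilon2(g^2-1).
\]
Since $J\le\rho\le\rho(0)+2t$, it follows that
\begin{equation}\label{eq:mean}
\limsup_{T\to\infty}\frac1T\int_0^Tg^2\,dt\le1,\qquad\text{and hence}\qquad
\limsup_{T\to\infty}\frac1T\int_0^T|g|\,dt\le1 .
\end{equation}
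Consider $\Phi=s\min\{\rho,d/2\}$, which is bounded and locally Lipschitz in $t$. When $\rho<d/2$ we have $\Phi=\br\cdot\bx$, so
\[
\dot\Phi=1-\bw\cdot\bx-g\rho c^2\ge d-\tfrac d2|g| .
\]
At almost every time with $\rho\ge d/2$, equation \eqref{eq:shape} gives $\dot\Phi=\frac d2\dot s\ge-1-\frac d2|g|$.

Suppose the lemma is false. Then $\frac{2d}{9}g^2\ge2\geq 1+d$ whenever $\rho\ge d/2$. In both cases, therefore,
\[
\dot\Phi\ge d-\tfrac d2|g|-\tfrac{2d}9g^2\qquad\text{almost everywhere.}
\]
Averaging over $[0,T]$ and using \eqref{eq:mean} gives $0\ge d\,(1-\frac12-\frac29)$, a contradiction.
\end{proof}

Define
\[
\mathcal R=\{J>0,\ Q\le16/d,\ |\delta|\le8/d\}.
\]
This region contains states arbitrarily far from the beacon, and states arbitrarily close to $\{J=0\}$. By \eqref{eq:defs} and \eqref{eq:s}, on $\mathcal R$ we have $\rho\ge\rho_0:=d^3/16$, $\omega=O(1)$ and $s=O(\varepsilon)$. For small $\varepsilon$, Lemma~\ref{lem:var} therefore applies throughout $\mathcal R$, and \eqref{eq:fast} becomes
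\begin{equation}\label{eq:fast2}
\delta'=-\rho c^2\delta/\varepsilon+O(e+|s|),\qquad \rho c^2\ge\rho_0/2 .
\end{equation}

\begin{lemma}\label{lem:trap}
If $\varepsilon$ is small enough, depending only on $\bar\nu$, the solution remains in $\mathcal R$ from the time given by Lemma~\ref{lem:entry} onward.
\end{lemma}

\begin{proof}
Set $\tau=0$ at that time. Both $Q$ and $\omega$ are at most $2/\rho$, so $Q(0)\le4/d$ and $|\delta(0)|\le7/d$. As long as the solution stays in $\mathcal R$, equation \eqref{eq:fast2} gives
\[
|\delta(\tau)|\le\frac7d\exp\Bigl(-\frac{\rho_0\tau}{2\varepsilon}\Bigr)+C\varepsilon<\frac8d .
\]
Whenever $Q\ge8/d$ we have $\omega=Qq/p^2\ge2$. At such times \eqref{eq:s} and \eqref{eq:slow} give, for small $\varepsilon$,
\[
(\log Q)'\le-\varepsilon d+\varepsilon|\delta|+C\varepsilon^2\le\frac{7\varepsilon}d\exp\Bigl(-\frac{\rho_0\tau}{2\varepsilon}\Bigr).
\]
The right side has integral $O(\varepsilon^2)$ over $[0,\infty)$, so $Q\le(8/d)\exp(C\varepsilon^2)<16/d$. Neither of the bounds defining $\mathcal R$ can be reached, and $J$ stays positive by \eqref{eq:J}.
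\end{proof}

It remains to construct a Lyapunov function on all of $\mathcal R$. We first find a function that decreases on average, and then correct it by the standard device of averaging theory \cite{SVM}.

\begin{proof}[Proof of Theorem~\ref{thm:global}]
Let $N=\sqrt{(Q-1)^2+e^2}$. On $\mathcal R$ we have $\omega-1=O(N)$, so
\begin{equation}\label{eq:ssmall}
s=O\bigl(\varepsilon(N+|\delta|)\bigr).
\end{equation}
Define
\[
V=-\frac2d\log Z+Q-1-\log Q\ \ge0,\qquad
G=\frac2d\Bigl(1-\frac{q^2}{p}\Bigr)-\frac{\gamma^2}{q^2}(Q-1),\qquad E=(\omega-1)G .
\]
By \eqref{eq:slow}, $V'=sG+O(s^2)$. Since $G=O(N)$, equations \eqref{eq:s} and \eqref{eq:ssmall} give
\begin{equation}\label{eq:V}
V'=\varepsilon E+O\bigl(\varepsilon N|\delta|+\varepsilon^2(N^2+\delta^2)\bigr).
\end{equation}
We regard $E$ as a function of $(Q,\xi,\eta)$. It is smooth on the compact convex set $\{0\le Q\le16/d,\ e\le\bar\nu\}$, with derivatives bounded uniformly in $\nu\le\bar\nu$. It vanishes at $(1,0,0)$ together with its gradient.

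\emph{The average of $E$.} Let $\Theta_\phi$ be the $2\pi$-periodic flow of the vector field $\eta\partial_\xi-\xi\partial_\eta$, and let $\langle\cdot\rangle$ denote the average over this flow. It preserves $Q$, $e$ and $q$, while $p$ runs through the values $1+e\cos\phi$. We use the elementary integrals
\[
\langle p^{-1}\rangle=q^{-1},\qquad \langle p^{-2}\rangle=q^{-3},\qquad \langle p^{-3}\rangle=(1+e^2/2)\,q^{-5}.
\]
With $\omega=Qq/p^2$ they yield
\[
\langle\omega-1\rangle=\frac{Q-1+e^2}{q^2},\qquad
\Bigl\langle(\omega-1)\Bigl(1-\frac{q^2}p\Bigr)\Bigr\rangle=-\frac{Qe^2}{2q^2}-(1-q)\le-\frac{e^2}2 .
\]
The second identity is the reason for the alignment with the drift: on average the eccentricity decreases, whatever the value of $Q$. Now $(Q-1)(Q-1+e^2)\ge\frac12(Q-1)^2-\frac12e^2$ and $d\le\gamma^2/q^4\le1/d$. Hence
\begin{equation}\label{eq:Ebar}
\langle E\rangle\le-\frac{e^2}d-\frac{\gamma^2}{q^4}(Q-1)(Q-1+e^2)
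\le-\frac{e^2}{2d}-\frac d2(Q-1)^2\le-\frac d2N^2 .
\end{equation}

\emph{The correction.} Put
\[
H=\frac1{2\pi\gamma}\int_0^{2\pi}\phi\,(E\circ\Theta_\phi)\,d\phi .
\]
Integration by parts gives $\gamma(\eta\partial_\xi-\xi\partial_\eta)H=E-\langle E\rangle$. The flow $\Theta_\phi$ preserves $N$, so $H=O(N^2)$ and $\nabla H=O(N)$. By \eqref{eq:rot} and $Q'=O(|s|)$,
\begin{equation}\label{eq:H}
H'=E-\langle E\rangle+O(N|s|).
\end{equation}
Let $W=V-\varepsilon H+\varepsilon\delta^2$. Combining \eqref{eq:fast2}--\eqref{eq:H}, we find that on $\mathcal R$
\[
W'\le-\frac{\varepsilon d}2N^2-\rho_0\delta^2+C\varepsilon N|\delta|+C\varepsilon^2(N^2+\delta^2).
\]
We have $C\varepsilon N|\delta|\le\frac12\rho_0\delta^2+C^2\varepsilon^2N^2/(2\rho_0)$. So there is an $\varepsilon_0$, depending only on $\bar\nu$, such that for $\varepsilon\le\varepsilon_0$ Lemma~\ref{lem:trap} holds and
\begin{equation}\label{eq:W}
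W'\le-\frac{\varepsilon d}4N^2-\frac{\rho_0}4\delta^2\qquad\text{on }\mathcal R .
\end{equation}

\emph{Convergence.} Take any solution with $J(0)>0$. By Lemmas~\ref{lem:entry} and~\ref{lem:trap} it eventually stays in $\mathcal R$, where $H$ is bounded and $W$ is nonincreasing. Thus $V$ is bounded along the solution, so $Q$ is bounded away from zero and $\rho$ is bounded above. In particular, $\tau\to\infty$ as $t\to\infty$.

Since $W$ is bounded below, \eqref{eq:W} gives $\int^\infty(N^2+\delta^2)\,d\tau<\infty$. Along some sequence of times, therefore, $(Q,\xi,\eta,\delta)\to(1,0,0,0)$. As $\nu>0$, this means that $(\rho,s,k_1,k_2)\to(\gamma^2,0,0,\nu)$. By Proposition~\ref{prop:local}(a), the solution converges exponentially to $\cO_+(\gamma^2)$.

Reflection gives the case $J(0)<0$. A solution with $J(0)=0$ keeps $J=0$ for as long as it exists, so it approaches neither circle.
\end{proof}

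\begin{remark}
The drift shrinks the circle by the factor $1-\nu^2$. Some dependence on $\nu$ is unavoidable for any law whose curvature is a function of $\rho$ and $s$ alone. Indeed, on $\cO_\pm(R)$ these inputs equal $R$ and $0$ for every $\nu$, while the required curvature is $(1-\nu^2)/R$.
\end{remark}

\section{Circling Formations of Several Agents}\label{sec:group}

By Theorem~\ref{thm:global}, agents that ignore each other already reach a common circle, because the drift gives them a common axis. Only their spacing remains to be controlled.

Fix $n\ge2$, $\bar\nu\in(0,1)$, $\mu>0$ and $a_0\in[-\varepsilon_0,0)$. A \emph{datum} consists of a drift $\bw$ with $0<|\bw|\le\bar\nu$ and an initial state of the $n$ agents. Let $\mathcal G$ be the set of data such that
\begin{itemize}
\item $J_1(0),\dots,J_n(0)$ are all positive or all negative, and
\item under the uncoupled law \eqref{eq:B}, $\inf_{t\ge0}|\br_{ij}(t)|>0$ for all $i\ne j$.
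\end{itemize}

\begin{theorem}\label{thm:group}
With these parameters, the following hold.

(a) The set $\mathcal G$ is open in the space of data. For each $\bw$, it contains almost every initial state for which the $J_i(0)$ have a common sign.

(b) For every compact $\mathcal K\subset\mathcal G$ there is a $\kappa_0>0$ such that, for $0<\kappa\le\kappa_0$ and every datum in $\mathcal K$, no agent under \eqref{eq:G} meets another agent or the beacon, and the agents converge exponentially to a rotating regular $n$-gon. This polygon is centered on the beacon, lies in the plane perpendicular to $\bw$, and has circumradius $(1-\nu^2)/(\mu|a_0|)$.

(c) For $n=2$, statement (b) also holds for the mutual pursuit law \eqref{eq:M} with $a=0$ and $\lambda=1-\kappa$.
\end{theorem}

\begin{proof}
We use the units of Section~\ref{sec:shape}, take all $J_i(0)>0$, and write $\cO_+=\cO_+(\gamma^2)$. The proof is a reduction to asymptotic phases, in the sense of \cite{Guck}.

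An agent with $J>0$ is off the drift axis, so it has an azimuth $\varphi$ about that axis. To its state we assign the phase
\[
\vartheta=\varphi(0)+\int_0^\infty\bigl(\dot\varphi(t)-1/\gamma\bigr)\,dt\pmod{2\pi},
\]
computed along the solution of \eqref{eq:one}. The integrand is a smooth function of the shape variables and $\nu$, and it vanishes on $\cO_+$. By Theorem~\ref{thm:global} and exponential stability, it decays exponentially and locally uniformly, as do its derivatives with respect to the initial state and $\nu$. So $\vartheta$ is smooth. It equals $\varphi$ on $\cO_+$ and satisfies $\dot\vartheta=1/\gamma$ along \eqref{eq:one}. Rotating the state about the axis shifts $\vartheta$ by the angle of rotation.

\emph{Part (a).} The second condition defining $\mathcal G$ says that the phases $\vartheta_i$ are distinct and that the uncoupled agents do not meet in finite time. Distinct phases keep the agents apart after a time that is locally uniform in the datum. Openness then follows from continuous dependence. By the rotation property, each set $\{\vartheta_i=\vartheta_j\}$ is null. Each set $\{\br_i=\br_j\}$ has codimension three, so the union of the trajectories through it is also null.

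\emph{The phase equations.} Adding a term $-\chi(\bn-s\bx)$ to $\dot\bx$ changes $\dot\vartheta$ to $1/\gamma+\chi\Gamma$, where $\Gamma$ is a smooth function of the shape variables. For constant $\chi$, this is the beacon law with offset $a_0(1+\chi)$. That law has a solution on $\cO_+(\gamma^2/(1+\chi))$ which rotates at rate $(1+\chi)/\gamma$. By the rotation property, $\Gamma=1/\gamma$ on that circle. Letting $\chi\to0$ shows that $\Gamma=1/\gamma$ on $\cO_+$. Under \eqref{eq:G}, agent $i$ has $\chi=\kappa\psi_i$.

Fix a datum in $\mathcal G$, and label the agents so that $\vartheta_1<\dots<\vartheta_n<\vartheta_1+2\pi$. Let $\Delta_{ij}\in(0,2\pi)$ represent $\vartheta_j-\vartheta_i$. Let $\zeta\in\mathbb R^{4n}$ collect the deviations of all the variables $(\rho,s,k_1,k_2)$ from their values on $\cO_+$. When $\zeta=0$,
\begin{equation}\label{eq:chord}
\be_{ij}=\sin\frac{\Delta_{ij}}2\;\be_{ib}-\cos\frac{\Delta_{ij}}2\;\bk\times\be_{ib},\qquad
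\bx_i\cdot\be_{ij}=-\gamma\cos\frac{\Delta_{ij}}2 .
\end{equation}
Choose $\ell>0$ smaller than all $n$ initial gaps between cyclically consecutive phases, and so small that $2\cos(\ell/2)-n\ell/2\ge1$. Let $\mathcal C$ be the convex set of phase vectors with all gaps at least $\ell$. From here on, constants may depend on $n$, $\ell$, $\varepsilon$ and, locally uniformly, on $\bw$, but not on $\kappa$. For $\vartheta\in\mathcal C$ and small $\zeta$,
\begin{equation}\label{eq:phase}
\dot\vartheta_i=\frac1\gamma-\kappa\sum_{j\ne i}\cos\frac{\Delta_{ij}}2+O(\kappa|\zeta|)
=\frac1\gamma+\kappa\frac{\partial\mathcal P}{\partial\vartheta_i}+O(\kappa|\zeta|),\qquad
\mathcal P=\sum_{i<j}2\sin\frac{\vartheta_j-\vartheta_i}2 .
\end{equation}
The function $\mathcal P$ is the sum of the chord lengths, which is classically known to be largest for the regular polygon.

\emph{Part (b).} We need two properties of \eqref{eq:phase}. First, a gap equal to $\ell$ grows at a rate of at least
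\begin{equation}\label{eq:gap}
\kappa\bigl(2\cos(\ell/2)-(n-2)\ell/2-C|\zeta|\bigr)\ge\kappa(1-C|\zeta|).
\end{equation}
Indeed, the two agents at its ends contribute $2\cos(\ell/2)$, and every other agent contributes a difference of two cosines whose arguments differ by $\ell/2$.

Second, let $\phi\in\mathbb R^n$ be the vector $(\vartheta_i-2\pi i/n)_i$ with its mean subtracted. Then $\nabla\mathcal P=0$ at $\phi=0$, because $\sum_{j=1}^{n-1}\cos(\pi j/n)=0$. The Hessian of $\mathcal P$ is
\[
-\frac12\sum_{i<j}\sin\frac{\vartheta_j-\vartheta_i}2\,(d\vartheta_j-d\vartheta_i)^2 .
\]
On vectors of mean zero it is negative definite, uniformly over $\mathcal C$. Hence, for some $c_0>0$,
\begin{equation}\label{eq:phi}
\frac d{dt}|\phi|^2\le-c_0\kappa|\phi|^2+C\kappa|\phi||\zeta| .
\end{equation}

The coupling terms vanish when $\phi=0$ and $\zeta=0$, so they are $O(\kappa(|\phi|+|\zeta|))$. By Proposition~\ref{prop:local}(a), there is therefore a positive definite quadratic form $U(\zeta)$ such that, for small $\zeta$,
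\begin{equation}\label{eq:U}
\dot U\le-|\zeta|^2+C\kappa|\zeta|(|\phi|+|\zeta|).
\end{equation}
Let $\mathcal N=\{\vartheta\in\mathcal C,\ U\le U_0\}$. Choose $U_0>0$ so small that on $\mathcal N$ these estimates hold, the right side of \eqref{eq:gap} is positive, and no collision is possible. For small $\kappa$, \eqref{eq:gap} and \eqref{eq:U} show that $\mathcal N$ is forward invariant. Adding \eqref{eq:phi} and \eqref{eq:U} gives, again for small $\kappa$,
\[
\frac d{dt}\bigl(U+|\phi|^2\bigr)\le-\frac12|\zeta|^2-\frac{c_0\kappa}2|\phi|^2 .
\]
So every solution in $\mathcal N$ converges exponentially to the regular polygon on $\cO_+$.

The uncoupled solution reaches the interior of $\mathcal N$ in finite time, without collisions. By continuous dependence, so do the solutions for all nearby data and all small $\kappa$. A finite cover of $\mathcal K$ completes the proof of (b).

\emph{Part (c).} With $a=0$ and $\lambda=1-\kappa$, the law \eqref{eq:M} adds to \eqref{eq:B} the term
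\[
\kappa\bigl[\bF(\bx_i,\be_{ij},0)+\bOm\times\bx_i-\bF(\bx_i,\be_{ib},a_0)\bigr].
\]
When $\zeta=0$, both $\bOm\times\bx_i$ and $\bF(\bx_i,\be_{ib},a_0)$ equal $-\be_{ib}$, so they cancel. By \eqref{eq:chord}, what remains is
\[
\kappa\mu\gamma\Bigl[\tfrac12\sin\Delta_{ij}\;\be_{ib}+\nu\cos^2\frac{\Delta_{ij}}2\;\be_{ib}\times\bx_i\Bigr],
\]
which vanishes in the antipodal configuration. The second component has the same coefficient for both agents, so it affects their phases equally. The effect of the first is given by $\Gamma=1/\gamma$. Hence $\Delta=\Delta_{12}$ satisfies
\[
\dot\Delta=\kappa\mu\sin\Delta+O(\kappa|\zeta|).
\]
For small $\zeta$ this points inward at both ends of $[\ell,2\pi-\ell]$, and on that interval it implies \eqref{eq:phi}. Estimate \eqref{eq:U} holds as before, and the rest of the argument is unchanged.
\end{proof}

\begin{remark}
The common sign can be arranged without knowledge of $\bw$. Since
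\[
\dot\be_{ib}\cdot(\be_{ib}\times\bx_i)=-\nu J_i/|\br_{ib}|^2,
\]
each agent can read the sign of $J_i$ from one measurement of its line-of-sight rate. As $J_i$ is odd in $\bx_i$, an agent with $J_i<0$ can make it positive by a sufficiently tight U-turn before engaging the law.
\end{remark}

\section{Conclusion}\label{sec:end}

In the plane, a constant drift rules out rigid formations of constant-speed agents about a beacon. In three dimensions it instead selects the axis of circling, and the beacon law turns the orbit toward that axis without estimating anything. We have proved this locally for every gain, every negative offset and every nonzero drift slower than the agent. For small offsets we have proved it almost globally, with the regions of attraction identified exactly.

Several questions remain. We have not computed $\varepsilon_0(\bar\nu)$, and we do not know whether Theorem~\ref{thm:global} holds for all $a_0\in[-1,0)$. In Theorem~\ref{thm:group} the admissible coupling depends on the compact set of data, and removing this dependence would require an analysis of close encounters between agents. Accelerating beacons and nonuniform currents are also left for future study.

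\end{document}
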